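# GAMBLING ON PATTERNS IN ANY ORDER WITHOUT A PRIOR

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Patterns arrive one at a time, and a gambler bets at even odds on their classes, knowing that the classification lies in a family $F$. Cover's minimax scheme [1] is *order-free*: its capital depends only on the set of classified patterns seen so far. It must, however, be given the set $D$ of all $n$ patterns in advance. We ask what it costs to be order-free when $n$ is known but $D$ is not.

Bayesian schemes are order-free, but they can fail completely. When $F$ is the family of lines in the integer plane, no prior guarantees more than 2 units. An order-free scheme that comes from no prior guarantees $2^n/(8n^2)$.

The main theorem says that being order-free costs only a factor independent of $n$. For every family of total binary functions of finite Littlestone dimension $d$, and every $n$, some order-free scheme comes within a factor $(32d)^{2d}$ of the best guarantee of any scheme that does not know $D$. (If the dimension is infinite, no such scheme guarantees a profit.) A factor $d^{(1-o(1))d}$ is sometimes necessary. In the worst case over $F$, the capacity $n=2d$ moves to $n=\Theta(d\log d)$. For partial functions the theorem is false.

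We finish with a universal order-free scheme. It meets Cover's Kolmogorov complexity bound up to a constant factor, and exceeds it exponentially on some problems. No claim of computational efficiency is made.

## 1. Order-Free Schemes

Logarithms are to base 2. Let $X$ be a set of patterns. An *example* is a pair $e=(x,y)\in X\times\{0,1\}$, and $\bar e=(x,1-y)$. A function is identified with its set of examples. A *training set* is a finite set of examples with distinct patterns. We write $P+e$ for $P\cup\{e\}$. For $F\subseteq\{0,1\}^X$ and a set $P$ of examples, put
$$F[P]=\{f\in F:P\subseteq f\}.$$
Call $P$ *consistent* with $F$ if $F[P]\ne\emptyset$.

A *scheme of horizon $n$* starts with $S_0=1$. In each of at most $n$ rounds it is shown a new pattern and divides its capital between the two classes. The stake on the true class is doubled and the other is lost. The scheme knows $X$, $F$, $n$ and the past, but not the patterns to come. It has *cost at most $Z$* if $S_m\ge 2^m/Z$ after every sequence of $m\le n$ examples consistent with $F$.

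Consider binary decision trees whose nodes ask for the class of a pattern. Let $\rho_F(m)$ be the largest number of branches consistent with $F$ in a tree of depth at most $m$. The *(Littlestone) dimension* $\dim F$ is the supremum of the $m$ with $\rho_F(m)=2^m$, and $\dim\emptyset=-1$. Three facts are known.

i) If $F\neq\emptyset$ has finite dimension, then for each $e$ at least one of $F[e]$, $F[\bar e]$ has smaller dimension. If some predictor makes at most $m$ mistakes on every sequence consistent with $F$, then $\dim F\le m$. See [2].

ii) If $\dim F=d$, then $\rho_F(n)\le\sum_{i\le d}\binom ni$. See [3], [4].

iii) The least cost of a scheme of horizon $n$ is $\rho_F(n)$. This is a special case of [5].

To see iii), suppose $P$ has been observed and $m$ rounds remain. Bet on $e$ and $\bar e$ in proportion to $\rho_{F[P+e]}(m-1)$ and $\rho_{F[P+\bar e]}(m-1)$. These sum to at most $\rho_{F[P]}(m)$, so the product of the bets telescopes. Conversely, for any scheme and any tree without repeated questions, the values $2^{-m}S_m$ at the leaves sum to 1.

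**Def.** A scheme is *order-free* if its capital after any $m\le n$ examples, consistent with $F$ or not, is a function $S(P)$ of the training set $P$ alone. Let $Z_F(n)$ be the infimum of the costs of order-free schemes of horizon $n$.

For such a scheme, $\mu(P)=2^{-|P|}S(P)$ satisfies
$$\mu\ge0,\qquad \mu(\emptyset)=1,\qquad \mu(P)=\mu(P+e)+\mu(P+\bar e), \tag{1}$$
the last whenever $|P|<n$ and the pattern of $e$ is new. Call a solution of (1) on the training sets of size at most $n$ a *local prior*. Conversely, a local prior gives an order-free scheme, which bets the fraction $\mu(P+e)/\mu(P)$ on $e$.

Clearly $\rho_F(n)\le Z_F(n)\le 2^n$. Both $\rho_F(n)$ and $Z_F(n)$ equal 1 if $\dim F=0$. Both equal $2^n$ if $\dim F\ge n$, as happens for linear threshold functions on all of Euclidean space.

**Example 1.** A probability measure $\pi$ on $\{0,1\}^X$ gives the local prior $\mu(P)=\pi\{g:P\subseteq g\}$. We call these schemes *Bayesian*. Cover's minimax scheme is the case $X=D$ with $\pi$ uniform on $F$.

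By Kolmogorov's extension theorem, a scheme that is order-free for all horizons at once is Bayesian. For a fixed horizon this is false [6]. Local priors are the points of the Sherali–Adams relaxation [7]. Related relaxations have been used in online learning to save computation [8].

**Example 2.** Let $\phi:X\to\mathbb R^{d+1}$, and let $F$ consist of the indicators of the surfaces $\{x:w^t\phi(x)=0\}$, $w\ne0$. Let $r(V)$ be the rank of $\phi(V)$, and let $P^1,P^0$ be the patterns that $P$ puts in classes 1 and 0. With $q=2n$, set
$$\mu(P)=\sum_{V\subseteq P^0}(-1)^{|V|}\,q^{-r(P^1\cup V)} .$$
This is the formula for a random linear form over a field of $q$ elements [9], although no such field is present. The equalities in (1) are immediate.

If $\phi(x)$ lies in the span of $\phi(P^1)$ for some $x\in P^0$, the terms cancel in pairs and $\mu(P)=0$. Otherwise
$$(1-|P^0|/q)\,q^{-r(P^1)}\le\mu(P)\le q^{-r(P^1)} .$$
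This follows by induction on $|P^0|$: if $P=P'+(x,0)$, then $\mu(P')-\mu(P)=\mu(P'+(x,1))$ lies in $[0,q^{-r(P^1)-1}]$. Hence $\mu$ is a local prior and $Z_F(n)\le2(2n)^d$. For lines in the plane this gives $S_n\ge2^n/(8n^2)$.

## 2. The Main Theorem

Example 2 rests on linear algebra. We now show that no such structure is needed.

**Theorem 1.** *Let $F\subseteq\{0,1\}^X$ have dimension $d$, with $1\le d\le n$. Then*
$$\text{(a)}\quad \rho_F(n)\le Z_F(n)\le(32d)^{2d}\,\rho_F(n),\qquad\qquad \text{(b)}\quad Z_F(n)\le\bigl(512(n+d^2)\bigr)^d .$$
*Each upper bound is achieved by an order-free scheme. In (a), the scheme stakes nothing on a class that $F$ and the past examples rule out.*

**Remark.** The scheme applies Bayes' rule to a *signed* measure. Individual functions may have enormous negative mass, but no set of $n$ examples ever has negative mass.

The closest earlier work is that of Alon, Moran, Schefler and Yehudayoff [10]. Their fractional clique number is the least cost of a Bayesian scheme, and it can equal $2^n$ in finite dimension. They also bound the number of pairwise contradictory consistent training sets by a polynomial in $n$ when the dimension is finite. That bound does not provide a local prior. A different question, order invariance for gradient learners, is treated in [11].

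Three ingredients of the proof have precedents. The guesses are Littlestone's [2]. The anchors are akin to the irreducible classes of [12], [13]. Testing a guess on a small certificate is a device from query learning [14], [15].

**Proof.** Suppose first that $X$ is finite. Fix integers $s,k$ with $1\le s\le n$ and $k\ge ds+1$, and put
$$L=n+dk,\qquad A=32L/s,\qquad \theta=2^{1/L}.$$
Note that $\theta^{k+s}\le2$. We shall construct a local prior of cost at most $4A^d\rho_F(ds)$.

*Step 1. Enlarging the family.* Let $G$ consist of all $g:X\to\{0,1\}$ such that every set of at most $k$ examples of $g$ is consistent with $F$. Then $F\subseteq G$, and a set of at most $k$ examples is consistent with $G$ exactly when it is consistent with $F$. So $\rho_G(m)=\rho_F(m)$ for $m\le k$. Since $k\ge d+1$, we have $\dim G=d$.

Through Step 4, "consistent" refers to $G$. Write $[P]=G[P]$ and $\delta(P)=\dim[P]$.

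Let $B$ be consistent. An example $e$ is *expected* at $B$ if $\delta(B+\bar e)<\delta(B)$. By i), at least one of $e,\bar e$ is expected. A *guess* for $B$ is a function $h:X\to\{0,1\}$ all of whose examples are expected at $B$. A guess exists. It contains $B$, because $\bar e$ is not expected when $e\in B$. It need not belong to $G$.

Call $B$ *short* if it is consistent and $|B|\le(d-\delta(B))s$. The empty set is short. Give a consistent set the *weight*
$$w(B)=A^{\delta(B)}\,\rho_{[B]}\bigl(\delta(B)s\bigr)\ \ge 1,$$
and give inconsistent sets weight 0.

**Lemma 1.** *Let $B$ be short, and let $e_1,\dots,e_m$ be expected at $B$, with $m\le s$. Put $B_i=B\cup\{e_1,\dots,e_{i-1},\bar e_i\}$. Then each $B_i$ is short or inconsistent, and $\sum_i w(B_i)\le w(B)/A$.*

*Proof.* Let $\delta=\delta(B)$. We have $\delta(B_i)\le\delta-1$ and $|B_i|\le|B|+s$, which gives the first claim. If $\delta=0$, every $B_i$ is inconsistent. Otherwise
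$$w(B_i)\le A^{\delta-1}\rho_{[B_i]}\bigl((\delta-1)s\bigr).$$
Form the tree that asks about the patterns of $e_1,\dots,e_m$ in turn and, at the first answer $\bar e_i$, continues with a best tree of depth at most $(\delta-1)s$ for $[B_i]$. Its depth is at most $\delta s$. Hence $\sum_i\rho_{[B_i]}((\delta-1)s)\le\rho_{[B]}(\delta s)$. ∎

*Step 2. The signed measure.* For $g\in G$, choose a short subset $N_g\subseteq g$ of least weight, and call it the *anchor* of $g$. For $h\notin G$, let $N_h$ be an inconsistent subset of $h$ of size at most $k$. Thus $|N_h|\le k$ for every function $h$.

**Lemma 2.** *Each $g\in G$ is a guess for $N_g$. If $g'\in[N_g]$ and $g'\ne g$, then $w(N_{g'})<w(N_g)$.*

*Proof.* If some $e\in g$ were not expected at $N_g$, then $\bar e$ would be. By Lemma 1, $N_g+e$ would be a short subset of $g$ of smaller weight, which is impossible.

Next, $g'$ contains $N_g+\bar e$ for some $e\in g$. By Lemma 1, this set is short and has weight less than $w(N_g)$. ∎

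Consider the linear equations
$$\sum_{g'\in[N_g]}\nu(g')=w(N_g),\qquad g\in G. \tag{2}$$
Order $G$ by the weights of the anchors. By Lemma 2 the system is triangular with ones on the diagonal, so it has a unique real solution $\nu$. Write $\nu[P]=\sum_{g\in[P]}\nu(g)$.

We shall repeatedly use the following partition, valid for any $Q$ and any $E=\{e_1,\dots,e_m\}$:
$$[Q]=[Q\cup E]\ \sqcup\ \bigsqcup_{i=1}^m[Q_i],\qquad Q_i=Q\cup\{e_1,\dots,e_{i-1},\bar e_i\}. \tag{3}$$

*Step 3. Cancellation.*

**Lemma 3.** *Let $B$ be short, let $Q\supseteq B$ be any set of examples, and let $E$ be any set of examples expected at $B$. Then*
$$|\nu[Q]|\le2\,w(B)\,\theta^{|Q|}, \tag{4}$$
$$|\nu[Q]-\nu[Q\cup E]|\le\tfrac18\,w(B)\,\theta^{|Q|+|E|+s}. \tag{5}$$

*Proof.* We use induction on the weight, which takes finitely many values. Assume (4) for all short sets of weight less than $W$.

We first prove (5) whenever $w(B)\le W$. Cut the list $e_1,\dots,e_m$ of $E$ into consecutive blocks of length $s$, the last possibly shorter. Let $B_i$ consist of $B$, $\bar e_i$, and the predecessors of $e_i$ in its own block. Then $B_i\subseteq Q_i$, and $|Q_i|\le|Q|+bs$ if $e_i$ lies in block $b$.

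By Lemma 1, each $B_i$ is inconsistent or is short with weight less than $W$. The weights within one block sum to at most $w(B)/A$. So (3) and the induction hypothesis give
$$|\nu[Q]-\nu[Q\cup E]|\le\frac{2w(B)}A\sum_{b=1}^{\lceil m/s\rceil}\theta^{|Q|+bs}\le\frac{2w(B)}{A}\cdot\frac{\theta^{|Q|+m+s}}{1-\theta^{-s}} .$$
Since $1-2^{-u}\ge u/2$ on $[0,1]$, we have $1-\theta^{-s}\ge s/(2L)$. This proves (5).

In particular, let $h\in G$ have $w(N_h)\le W$, and let $Q\subseteq h$. By Lemma 2 all examples of $Q$ are expected at $N_h$. Apply (5) to the effect of adding $Q$ to $N_h$, and use (2) and $\theta^{k+s}\le 2$:
$$\bigl|\nu[Q\cup N_h]-w(N_h)\bigr|\le\tfrac14\,w(N_h)\,\theta^{|Q|}. \tag{6}$$

Now we prove (4) when $w(B)=W$. Let $h$ be a guess for $B$. If $Q\not\subseteq h$, then $Q\supseteq B+\bar e$ for some $e\in h$. That set is inconsistent or is short with smaller weight, and (4) follows.

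If $Q\subseteq h$, then (5) with $E=N_h$ gives
$$|\nu[Q]-\nu[Q\cup N_h]|\le\tfrac14W\theta^{|Q|}.$$
If $h\notin G$, then $\nu[Q\cup N_h]=0$. If $h\in G$, then $w(N_h)\le W$ because $B$ is a short subset of $h$. So (6) gives $|\nu[Q\cup N_h]|\le\frac54W\theta^{|Q|}$. In both cases (4) holds. ∎

With the induction complete, (6) holds for every $h\in G$ and every $Q\subseteq h$.

*Step 4. Positivity.*

**Lemma 4.** *If $Q$ is consistent and $|Q|\le n+(d-\delta(Q))k$, then $\nu[Q]\ge\frac12$.*

*Proof.* We use induction on $\delta(Q)$. Let $h$ be a guess for $Q$, and take $E=N_h$ in (3). Some part of this partition is nonempty, so it suffices to show that every nonempty part has mass at least $\frac12$.

Each $Q_i$ has $\delta(Q_i)<\delta(Q)$ and $|Q_i|\le|Q|+k$. So the induction hypothesis applies to it if it is consistent. (When $\delta(Q)=0$, none is.)

If $[Q\cup N_h]\ne\emptyset$, then $h\in G$. Also $Q\subseteq h$, and $\theta^{|Q|}\le2$ because $|Q|\le L$. By (6), $\nu[Q\cup N_h]\ge\frac12w(N_h)\ge\frac12$. ∎

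*Step 5. Conclusion.* Let $|P|\le n$. Then $\nu[P]\ge\frac12$ if $P$ is consistent with $G$, and $\nu[P]=0$ if it is not. Thus $\mu(P)=\nu[P]/\nu[\emptyset]$ is a local prior. By (4), $\nu[\emptyset]\le2A^d\rho_F(ds)$. Since $F\subseteq G$, the cost is at most $4A^d\rho_F(ds)$.

For (a), take $s=\lfloor n/d\rfloor$ and $k=n+1$. Then $n/s\le2d$, so $L/s\le5d^2$ and $4A^d\le(640d^2)^d\le(32d)^{2d}$. Since $k>n$, we have $\mu(P)=0$ whenever $P$ is inconsistent with $F$.

For (b), take $s=1$ and $k=d+1$. Then $A\le64(n+d^2)$ and $\rho_F(d)=2^d$.

Finally, let $X$ be infinite. The conditions (1), the required lower bounds on $\mu$, and the required zeros are closed conditions on a product of unit intervals. Any finitely many of them involve only a finite set $X'$ of patterns. Enlarge $X'$ until the restriction of $F$ to it has dimension $d$. Restriction does not increase $\rho$, so the finite case satisfies these conditions. Compactness completes the proof. ∎

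### Applications and Examples

**1. Priors and short programs do not suffice.** As in [1], let $K(f|D)$ be the length of a shortest program that outputs $f(x)$ on input $x$ for every $x\in D$. The program receives $x$, but not the list $D$.

**Theorem 2.** *Let $F$ be the family of indicators of lines on $X=\mathbb Z^2$, and let $n\ge1$. No Bayesian scheme guarantees $S_n>2$. Moreover $K(f|D)\ge n-1$ for some $f\in F$ and some $D$ of size $n$.*

Closely related communication bounds are due to Feldman and Xiao [16] over finite fields and to Göös, Harms, Richter and Sofronova [17] over the integers. We give a direct proof of the form we need.

*Proof.* We construct a random training set $P$ of size $n$, consistent with $F$, such that
$$\Pr(P\subseteq g)\le2^{1-n}\quad\text{for every } g:\mathbb Z^2\to\{0,1\}.$$
The first claim then follows by averaging over the prior. The second follows because fewer than $2^{n-1}$ programs have length less than $n-1$.

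Let $N$ be large, let $c=N!$, and let $(a,b)$ be uniform on $\{1,\dots,M\}^2$. Fix $g$, and for $1\le u\le N$ put
$$\Delta_u=g(u,au+b)-g(u,au+b+c),\qquad \Delta=\frac1N\sum_u\Delta_u .$$
For $u\ne v$, let $\tau$ translate $(a,b)$ by the integer vector $\frac c{v-u}(1,-u)$. This fixes $au+b$ and adds $c$ to $av+b$. Hence $\sum_{j=0}^{N-1}(\Delta_u\Delta_v)\circ\tau^j$ telescopes and has absolute value at most 1.

If $M$ is large in terms of $N$, each of these translations changes the mean of any function bounded by 1 by at most $1/N$. So $|\mathbb E\,\Delta_u\Delta_v|\le2/N$, and $\mathbb E\,\Delta^2\le3/N$.

Given $(a,b)$, draw $n$ independent examples. For each, pick $u$ uniformly, and by a fair coin take either $((u,au+b),1)$ or $((u,au+b+c),0)$. The function $g$ contains all of them with probability
$$2^{-n}\,\mathbb E(1+\Delta)^n\le2^{-n}\bigl(1+2^n\sqrt{3/N}\bigr).$$
Condition on the $u$'s being distinct, which has probability at least $1-n^2/N$, and take $N$ large. ∎

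**2. Capacity.** By ii) and iii), an unrestricted gambler earns at least $2^{n(1-H(d/n))}$ for $n\ge2d$, where $H$ is the binary entropy function. This is the law that Cover found for linear threshold functions on a known domain. An order-free gambler may have to wait longer.

**Theorem 3.** *As $\min(n,d)\to\infty$, there are families $F$ of dimension at most $d$ with*
$$\log Z_F(n)\ge(1-o(1))\min(n,\ d\log n).$$

*Proof.* Put $j=\min(\sqrt d,\log n)$ and
$$t=\lceil j\log n\rceil,\quad N=\Bigl\lfloor \frac n{\log n}\Bigr\rfloor,\quad M=3N2^t,\quad a=\Bigl\lceil\frac{\log(MN)}{\log(N/t)}\Bigr\rceil=(1+o(1))j .$$
On a set of $N$ patterns, draw independent uniform training sets $P_1,\dots,P_M$ of size $t$. Let $f_i$ extend $P_i$ by zeros. With positive probability both of the following hold.

- *Every function on these patterns contains at most $6N$ of the $P_i$.* For a fixed function the count is binomial with mean $3N$. Chernoff's bound gives a total failure probability of at most $2^Ne^{-N}$.
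- *On any $a$ patterns, at most $a$ of the $f_i$ are identically 1.* For a fixed set and a fixed $i$ the probability is at most $(t/N)^a\le1/(MN)$. So the failure probability is at most $N^aM^{a+1}(MN)^{-a-1}=1/N$.

Fix such a choice. To learn $\{f_i\}$, predict 0 on new patterns until $a$ mistakes have occurred, and then follow the majority of the surviving functions. This makes at most $a+\log a$ mistakes. Let $F$ be the product of
$$r=\min\Bigl(\Bigl\lfloor \frac d{a+\log a}\Bigr\rfloor,\ \Bigl\lfloor\frac{n-N}t\Bigr\rfloor\Bigr)$$
copies of $\{f_i\}$ on disjoint sets of patterns. Add $n$ further patterns on which all functions vanish. By i), $\dim F\le d$.

Let $\mu$ be a local prior. Suppose that $Q$ is a union of one $P_i$ from each of fewer than $r$ copies. Since $|Q|+N\le n$, the numbers $\mu(Q\cup g)$ are defined for all classifications $g$ of the next copy. They are nonnegative and sum to $\mu(Q)$. In that copy, therefore,
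$$\sum_{i=1}^M\mu(Q\cup P_i)\le6N\mu(Q).$$
Some $i$ has $\mu(Q\cup P_i)\le2^{1-t}\mu(Q)$. After $r$ steps we reach a consistent set of size at most $n$ with $\mu\le2^{-r(t-1)}$. Finally, $r(t-1)=(1-o(1))\min(n,d\log n)$. ∎

Theorems 1 and 3 have three consequences as $d\to\infty$.

- At $n=d^2$ we have $\rho_F(n)\le(ed)^d$, so the ratio $Z_F(n)/\rho_F(n)$ can reach $d^{(1-o(1))d}$. The exponent in Theorem 1(a) is within a factor $2+o(1)$ of the best possible.
- For $n\ge d^2$, the largest value of $\log Z_F(n)$ in dimension at most $d$ is $(1+o(1))\,d\log n$.
- Let $n\sim\alpha d\log d$ with $\alpha>0$ fixed. If $\alpha>2$, every family of dimension at most $d$ has an order-free scheme that earns $2^{(1-2/\alpha-o(1))n}$. If $\alpha\le1$, some such family holds every order-free guarantee to $2^{o(n)}$.

**3. The functions must be total.** One might hope to symmetrize any scheme that does well in every order. This is impossible.

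Let $X=\mathbb F_2^{2n}$ carry a nondegenerate alternating form. Call a training set *legal* if $y+y'=\langle x,x'\rangle \pmod 2$ for all its examples $(x,y),(x',y')$. One example determines all the other classes. So an unrestricted gambler earns $2^{n-1}$ on every legal set of size $n$, in every order. A partial family of a similar kind separates online from private learning in [18].

**Theorem 4.** *Every order-free scheme of horizon $n$ earns less than $2^{7n/8}$ on some legal set of size $n$.*

*Proof.* Every alternating $n\times n$ matrix $(\gamma_{il})$ is the Gram matrix of $n$ independent vectors: take $u_i+\sum_{l<i}\gamma_{il}v_l$ in a symplectic basis $u_i,v_i$. By Witt's theorem [19], any two independent tuples with the same Gram matrix differ by an isometry of $X$. So after we apply a uniformly random isometry, the law of each subtuple depends only on its own Gram matrix.

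For $0\le j\le n$, draw fair bits $y_1,\dots,y_n$. Then draw $x_1,\dots,x_n$ as just described, with $\gamma_{il}=y_i+y_l$ if $\min(i,l)\le j$ and $\gamma_{il}=0$ otherwise. Let $P_j=\{(x_i,y_i):i\le j\}$. For each $i>j$, the set $P_j+(x_i,y_i)$ has the law of $P_{j+1}$. Also $(x_{j+1},\dots,x_n)$ is independent of all the $y$'s.

Suppose the theorem fails for a local prior $\mu$. Each $P_j$ extends to a legal set of size $n$, so $\mu(P_j)\ge2^{-n/8}$. Put $\lambda_j=-\mathbb E\log\mu(P_j)$. Then $\lambda_0=0$ and $\lambda_j\le n/8$.

Let $j\le n/2$ and $m=n-j$. Classify $x_{j+1},\dots,x_n$ at random, and let $V$ count agreements with the $y$'s. If the classes are drawn from $\mu$, then $V$ is binomial and $\mathbb E\,3^V=2^m$.

Draw them instead from $\mu$ conditioned on $P_j$. This multiplies each probability by at most $2^{n/8}$, so now $\mathbb E\,3^V\le2^{5m/4}$. Two applications of Jensen's inequality give
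$$\lambda_{j+1}-\lambda_j\ge-\log\frac{\mathbb EV}m\ge-\log\frac{5}{4\log3}>\frac13 .$$
Summing over $0\le j\le n/2$ gives $\lambda_{\lfloor n/2\rfloor+1}>n/6$, a contradiction. ∎

**4. Classes missing at random.** Let $X$ be finite. Suppose a device, given any $g:X\to\{0,1\}$, reveals a random training set $P\subseteq g$ of size at most $n$. Suppose the probability $c_P$ of revealing $P$ is the same for all $g\supseteq P$. This is the missing-at-random condition of statistics. Adaptive questioning satisfies it, but not every such device can be realized by sequential questions [20].

Let $F$ be as in Theorem 1. Sum the identity $\sum_{P\subseteq g}c_P=1$ against $\nu(g)/\nu[\emptyset]$. This gives $\sum_Pc_P\mu(P)=1$, and so
$$\sum_{P\text{ consistent with }F}c_P\le(32d)^{2d}\rho_F(n).$$
For any random $f\in F$, Jensen's inequality now gives
$$I(f;P)=\mathbb E\log\frac{c_P}{\Pr(P)}\le\log\rho_F(n)+2d\log(32d).$$
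A best decision tree attains $\log\rho_F(n)$ for a suitable law of $f$. Thus the information capacity of any such device exceeds that of $n$ adaptive questions by at most $2d\log(32d)$ bits, however large $n$ is.

### Final Theorem

Let $X$ be the set of finite binary strings, and let $U$ be a universal machine. Give a program $p$ an extra input $v$, a parameter of any length. Put $f_{p,v}(x)=1$ if $U(p,v,x)$ halts with output 1, and $f_{p,v}(x)=0$ otherwise. Let $F_p=\{f_{p,v}:v\in\{0,1\}^*\}$ and $d_p=\dim F_p$. For $|D|=n$, define
$$K^*(f|D)=\min_p\Bigl\{|p|+\log\rho_{F_p}(n)+2d_p\log(32d_p)\Bigr\}.$$
The minimum is over those $p$ for which $d_p<\infty$ and some member of $F_p$ agrees with $f$ on $D$. The last term is 0 when $d_p=0$. Nothing is charged for the length of $v$.

**Theorem 5.** *For each $n$ there is an order-free scheme, independent of $D$, such that*
$$S_n\ge2^{\,n-K^*(f|D)-\log(n+1)}$$
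*for every $D$ of size $n$ and every $f:D\to\{0,1\}$.*

*Proof.* For each $p$ with $|p|<n$ and $d_p<\infty$, invest $2^{-|p|}/(n+1)$ in the scheme of Theorem 1(a) for $F_p$. If $d_p=0$, bet everything on the single function instead, and if $d_p>n$, bet evenly. At least $1/(n+1)$ remains, and this is also bet evenly.

A sum of order-free capitals is order-free. If the minimizing program has $|p|<n$, its account gives the bound. Otherwise the remainder does. ∎

**Comment.** A program that ignores $v$ has $d_p=0$ and $\rho_{F_p}=1$. Hence $K^*(f|D)\le K(f|D)+O(1)$, and Theorem 5 contains the final theorem of [1] up to a constant factor. For lines in $\mathbb Z^2$ we have $K^*(f|D)\le2\log n+O(1)$, while $K(f|D)$ can be at least $n-1$. So a gambler who is indifferent to order can double his capital on almost every pattern, even when no program much shorter than the list of classes fits the data.

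We have not determined the constant, between 1 and 2, in the order-free capacity $\Theta(d\log d)$.
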